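# The Complexity of Minimizing Width in Query by Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query by example (QBE) asks for a conjunctive query that selects all positive and no negative examples in a database. The problem is coNEXPTIME-complete, and Barceló and Romero showed that it drops to EXPTIME when the query must have treewidth at most a fixed $k$. We show that this gain is lost once $k$ is part of the input. With $k$ in binary, QBE is EXPSPACE-complete for treedepth, 2EXPTIME-complete for treewidth, and 2EXPSPACE-complete for pathwidth. The last problem is thus provably harder than unrestricted QBE, and it is EXPSPACE-complete even with $k$ in unary and one positive example. On inputs of size $n$, it is 2EXPTIME-hard to approximate the least treewidth of an explanation within a factor $2^{n^{1-\varepsilon}}$, although this treewidth never exceeds $2^n$. Explanations of nearly optimal treewidth can require triple exponential size. All lower bounds hold over a fixed schema, for unary examples, and under the promise that some explanation exists.

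## 1 Introduction

In *query by example* (QBE) we are given a database $D$ and sets $S^+$ and $S^-$ of positive and negative examples. We look for an *explanation*: a conjunctive query (CQ) $q$ with $S^+\subseteq q(D)$ and $q(D)\cap S^-=\emptyset$. The *definability* problem asks instead for $q(D)=S^+$. Both problems are coNEXPTIME-complete [18, 9]; see [10] for many variants.

Barceló and Romero [4] proposed a hierarchy of relaxations based on the existential pebble game. Their $(k+1)$-pebble test accepts exactly when there is an explanation of treewidth at most $k$. For each fixed $k$ they proved that the test is EXPTIME-complete and that such explanations can require double exponential size.

A user rarely knows the right $k$ in advance. Having learned that the examples can be explained, one would like to find the narrowest explanation, or at least to estimate its width. We show that this costs more than the fixed-$k$ results suggest, and that the cost depends sharply on the width measure.

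**Our contributions:** We study QBE and definability with a bound $k$ on the width as part of the input.

1. For *pathwidth*, the problems are 2EXPSPACE-complete with $k$ in binary. So a restriction that makes queries easier to evaluate makes QBE unconditionally harder. With $k$ in unary they are EXPSPACE-complete, even for one positive example, whereas the pebble test for treewidth then still runs in exponential time.
2. For *treewidth* they are 2EXPTIME-complete, and for *treedepth* EXPSPACE-complete, with $k$ in binary. On inputs of size $n$, hardness already holds for distinguishing width at most $2^{n^\varepsilon}$ from width above $2^{n^{1-\varepsilon}}$. This gap is nearly the largest possible, since the least width of an explanation is at most $2^n$.
3. Explanations whose treewidth is within an exponential factor of the optimum can require triple exponential size. Without a width bound, single exponential size always suffices.

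The closest earlier results concern two explicitly given structures. Kolaitis and Panttaja [14] proved that the existential pebble game is EXPTIME-complete when the number of pebbles is part of the input. Berkholz refined their construction to obtain time and round lower bounds [6, 7], and proved EXPTIME-completeness for resolution width [5]. These results concern exact thresholds rather than approximation. The game for pathwidth is Dalmau's pebble-relation game [12], for which we know of no earlier EXPSPACE lower bound.

Our reductions face an obstacle already met in [4]. Positive examples can encode an exponentially large structure through their direct product, but the structure into which it must map stays small. In our setting that target is exponentially smaller than the number of pebbles, so the gadgets of [14, 6] cannot be used as they stand.

**Organization:** Section 2 fixes notation and Section 3 gives the upper bounds. Section 4 develops the encoding shared by all reductions. Section 5 treats pathwidth, and Section 6 treats treewidth, treedepth and size. Section 7 lists open problems.

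## 2 Preliminaries

**Databases and queries.** A *database* is a finite relational structure, and $|D|$ is its number of elements. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and $A^m$ for the $m$-th direct power of $A$. Connectivity refers to the Gaifman graph.

We identify a CQ with the database formed by its atoms. We allow equalities between free variables, and free variables that occur in no atom. This removes the safeness condition of [4] from the upper bounds and plays no role in the lower bounds.

**Explanations.** An *instance* is a triple $E=(D,S^+,S^-)$, where $S^+\ne\emptyset$ and $S^-$ are relations of the same arity over $D$. Its size $n$ is its length in bits, with fixed-length names for elements. The product
$$(\Pi,\bar p)=\prod_{\bar a\in S^+}(D,\bar a)$$
has $N=|D|^{|S^+|}\le 2^n$ elements. A CQ $q(\bar x)$ selects all of $S^+$ if and only if $(q,\bar x)\to(\Pi,\bar p)$. Hence, if there is any explanation, then $(\Pi,\bar p)$ is one.

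**Width.** Treewidth ($\mathrm{tw}$) and pathwidth ($\mathrm{pw}$) are defined as usual, so width $k$ means bags of size at most $k+1$. The *treedepth* ($\mathrm{td}$) of a graph is the least height, counted in vertices, of a rooted forest on its vertices in which every edge of the graph joins a vertex to an ancestor. We have $\mathrm{tw}\le\mathrm{pw}\le\mathrm{td}$.

As in [4], the width of a CQ is that of the Gaifman graph of its existentially quantified variables. For $\mu\in\{\mathrm{tw},\mathrm{pw},\mathrm{td}\}$, let $\mu(E)$ be the least width of an explanation for $E$, or $\infty$ if there is none. If $\mu(E)$ is finite, it is at most $N$.

> PROBLEM: $\mu$-QBE
>
> INPUT: An instance $E$ and an integer $k\ge1$ in binary
>
> QUESTION: Is $\mu(E)\le k$?

The problem $\mu$-DEFINABILITY is analogous. We say that a lower bound holds for *simple instances* if it holds under all of the following restrictions: the schema is a fixed set of unary and binary symbols, the examples are single elements, there is one negative example, and an explanation exists.

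## 3 Upper bounds

**Proposition 1.** *The problems* td-QBE, tw-QBE *and* pw-QBE *are in EXPSPACE, 2EXPTIME and 2EXPSPACE, respectively. With $k$ in unary,* pw-QBE *is in EXPSPACE. The same bounds hold for definability.*

*Proof.* We may assume $k\le N$. Conjoining CQs with disjoint quantified variables does not increase the maximum width. We can therefore treat each tuple $\bar b$ that must be excluded separately.

For treewidth, $\bar b$ can be excluded if and only if the spoiler wins the existential $(k+1)$-pebble game on $(\Pi,\bar p)$ and $(D,\bar b)$ [2, 4]. This game has $(N|D|)^{O(k)}$ positions.

For treedepth, $\bar b$ can be excluded if and only if he wins the $k$-round version of the game, in which each round uses a new pebble [17]. This can be decided in alternating exponential time, which equals EXPSPACE [11].

For pathwidth, guess a path decomposition of the query one bag at a time, together with a homomorphism to $(\Pi,\bar p)$. Store the images of the current bag. Also store the set of assignments of that bag into $D$ that extend to a match, at $\bar b$, of the part of the query guessed so far. Accept when this set becomes empty. The space used is polynomial in $|D|^{k+1}$ and $2^n$, and Savitch's theorem removes the nondeterminism. ∎

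## 4 Encoding constraint systems as examples

Our reductions produce constraint systems whose variables range over very long words. This section turns such systems into instances without losing control of the width.

### 4.1 Presentations

A *presentation* is a database $A$ together with a tuple $\bar a=(a_1,\dots,a_m)$ of its elements. It *presents* the connected component of $\bar a$ in $A^m$, and $\bar a$ is the *base* of that component. When we describe different factors for different coordinates, $A$ is their disjoint union.

Let $(A,\bar a)$ present $I$, and let $B$ be a database over the same schema. Form $D$ from the disjoint union of $A$ and $B$ by adding new elements $r_1,\dots,r_m,r^-$ and, for a new symbol $\mathit{Root}$, the atoms
$$\mathit{Root}(r_i,a_i)\quad(1\le i\le m),\qquad \mathit{Root}(r^-,\beta)\quad(\beta\in B).$$
Let $E=(D,\{r_1,\dots,r_m\},\{r^-\})$.

**Lemma 2.** *The following statements hold.*

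1. *Let $P$ be connected, with $P\not\to B$, and suppose that a homomorphism $P\to I$ sends $y_0$ to the base. Then $\exists\bar y\,(\mathit{Root}(x,y_0)\wedge P)$ is an explanation for $E$, where $\bar y$ lists the elements of $P$.*
2. *Every explanation for $E$ has a subquery $P$, using only quantified variables, with $P\to I$ and $P\not\to B$.*
3. *If $q(x)$ is an explanation, then $q(x)\wedge\exists y\,\mathit{Root}(x,y)$ defines $S^+$.*

*Proof.* For (1), the $i$-th projection shows that $r_i$ is selected. A match at $r^-$ would send $y_0$, and hence all of $P$, into $B$.

For (2), we may discard the components of the explanation $q$ that do not contain $x$, since they are true in $D$. Map the rest to $D^m$ with $x\mapsto(r_1,\dots,r_m)$. The component of this tuple consists of $I$ and of some tuples of roots $r_i$. Each tuple of roots occurs in exactly one atom, as the first argument of $\mathit{Root}$. Let $P$ be the part of $q$ mapped into $I$. A homomorphism $P\to B$ would extend to a match at $r^-$, by sending all other variables to $r^-$.

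Statement (3) is immediate. ∎

By (3), all our completeness results carry over from QBE to definability.

A *marked path* is a directed path in which each edge carries one of the symbols $V_1,V_2,V_3$, and whose ends are marked by unary symbols $\mathit{First}$ and $\mathit{Last}$. We obtain long marked paths by running a counter in a product, in the manner of Kozen [15].

**Lemma 3.** *A marked path with $3\cdot2^\nu-4$ elements has a presentation, based at its first element, that is computable in time polynomial in $\nu\ge1$.*

*Proof.* Consider pairs $(z,t)$ with $z=z_0\dots z_{\nu-1}\in\{0,1\}^\nu$ and $|t|<\nu$, and the following moves.

- $V_1$: if $0\le t<\nu-1$ and $z_t=1$, set $z_t:=0$ and $t:=t+1$.
- $V_2$: if $t\ge0$ and $z_t=0$, set $z_t:=1$ and $t:=-t$.
- $V_3$: if $t<0$ and $z_{-t-1}=0$, set $t:=t+1$.

Factor $i$ stores $(z_i,t)$. It updates $t$, and performs those tests and assignments that concern $z_i$. Each move acts on $t$ as a partial injection. So if all coordinates of a tuple agree on $t$, the same holds throughout its component.

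Each pair has at most one successor. It also has at most one predecessor: a pair with $t>0$ is entered only by $V_1$, and for $t\le0$ the bit $z_{-t}$ decides between $V_2$ and $V_3$. The pair $(0^\nu,1-\nu)$ has no predecessor, so its component is a directed path.

This path takes $\nu-1$ steps to $(0^\nu,0)$, counts up to $(1^\nu,0)$, and ends after $\nu-1$ more steps. Incrementing a number with $j$ trailing ones takes $2j+1$ steps, and these values $j$ sum to $2^\nu-1-\nu$. Hence there are $3\cdot2^\nu-5$ edges. We mark the two ends by marking their coordinates in each factor. ∎

### 4.2 Column systems

Fix a finite set $\Lambda$ of labels. A *column system* of height $s$ consists of:

- a connected $\Lambda$-labeled digraph $G$ with a base vertex, in which each vertex has at most one outgoing edge per label;
- an alphabet $\Gamma$ and, for each $\lambda\in\Lambda$, a nondeterministic finite automaton $\mathcal A_\lambda$ over $\Gamma\times(\Gamma\cup\{*\})$.

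The vertices of $G$ are called *columns*. We view $\mathcal A_\lambda$ as reading a word $w\in\Gamma^s$ in parallel with a *pattern* $\pi$, in which $*$ matches any letter. Suppose each vertex of a $\Lambda$-labeled digraph $T$ is assigned a word in $\Gamma^s$. A $\lambda$-edge from a vertex with word $w$ to one with word $w'$ is *satisfied* if $\mathcal A_\lambda$ accepts $(w,\pi)$ for some pattern $\pi$ matching $w'$. A *solution* satisfies all edges.

An *obstruction* is a connected $T$ that has no solution and has a homomorphism to $G$ whose image contains the base. We call it a path or a tree if it is one after ignoring directions and loops.

**Cells.** Fix a marked path on the *rows* $1,\dots,s$. The database $T^\square$ has the *cells* $(u,i)$ as elements, for $u\in T$ and $1\le i\le s$. The cells of each $u$ form a copy of the marked path. Each $\lambda$-edge $u\to u'$ contributes the atoms $H_\lambda((u,i),(u',i))$ for all rows $i$.

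Presentations of $G$ and of the marked path combine into a presentation of $G^\square$ of linear size. Concatenate the two tuples, and read $\lambda$ as $H_\lambda$. In each factor, interpret the missing binary symbols as equality and the missing unary symbols as true.

**The target.** An element of $B$ consists of a letter $\gamma\in\Gamma$ and one entry for each $\lambda$. The entry is either blank or a transition of $\mathcal A_\lambda$ whose first letter is $\gamma$. The relations of $B$ are as follows.

- $H_\lambda(\beta,\beta')$ holds if the $\lambda$-entry of $\beta$ is a transition whose second letter matches the letter of $\beta'$.
- Each of $V_1,V_2,V_3$ holds on $(\beta,\beta')$ if, for every $\lambda$, the two entries are both blank or are consecutive transitions.
- $\mathit{First}(\beta)$ holds if all transitions in $\beta$ start in initial states, and $\mathit{Last}(\beta)$ if they all end in final states.

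Since $\Lambda$ is fixed, the size of $B$ is polynomial in that of $\Gamma$ and the automata. It does not depend on $s$.

A homomorphism $T^\square\to B$ yields a solution of $T$. Conversely, suppose that each column in a set $U\subseteq G$ is given a word, and an accepting run on that word for each of its outgoing edges. Suppose also that the patterns of these runs are matched along all edges inside $U$. Give cell $(u,i)$ the $i$-th letter and the $i$-th transitions chosen for $u$, with blanks for absent labels. These *induced values* form a homomorphism from the cells of $U$ to $B$.

Let $E$ be the instance of Lemma 2 for $I=G^\square$ and this $B$.

**Lemma 4.** *If there is an obstruction $T$, then $E$ has an explanation. If $T$ is a path, then $\mathrm{pw}(E)\le s$. If $T$ is a tree of depth $t$, then $\mathrm{tw}(E)\le s$ and $\mathrm{td}(E)\le s(t+1)$.*

*Proof.* Apply Lemma 2(1) to $P=T^\square$. To decompose $P$, use one bag for the $s$ cells of each vertex of $T$. Between the bags of adjacent vertices $u$ and $u'$, insert the bags
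$$\{(u',1),\dots,(u',i),(u,i),\dots,(u,s)\},\qquad i=1,\dots,s,$$
each of size $s+1$. For treedepth, replace each vertex of $T$ by a chain of its $s$ cells. ∎

## 5 Explanations of small pathwidth

**Theorem 5.** *The problems* pw-QBE *and* pw-DEFINABILITY *are 2EXPSPACE-complete. With $k$ in unary they are EXPSPACE-complete, even for one positive example. The lower bounds for QBE hold for simple instances.*

By the space hierarchy theorem, pw-QBE is therefore not in coNEXPTIME. Moreover, with one positive example, a union of CQs is an explanation only if one of its members is. So the second relaxation of [4], which passes to unions, does not remove the EXPSPACE lower bound.

We reduce from the question of whether some word has no run in a very large automaton. A word without a run will give a path obstruction. The difficulty is the converse, since an arbitrary query could keep old variables in its bags and compare two visits to the same column.

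We prevent this with *corridors*, which can be crossed only by using all $s+1$ places in a bag. The idea of a gadget that consumes all pebbles, and that of starting from two copies of it, come from the switches and initialization gadgets of [14, 6]. Our corridors work with a constant-size parity check, using the familiar movement of a parity defect through a grid (see, e.g., [1]).

### 5.1 A succinct automaton

The next lemma adapts the construction of Meyer and Stockmeyer [16]. Call a state of an automaton *live* if it has a successor for every letter.

**Lemma 6.** *Let $L\in$ 2EXPSPACE. There are an alphabet $\Sigma$ and a polynomial $p$ such that, from an input $\omega$, one can compute in polynomial time an alphabet $\Delta$, a letter $\delta_0\in\Delta$, and finite automata $\mathcal T_a$ over $\Delta\times\Delta$, for $a\in\Sigma$, with the following property.*

*For $s\ge2^{p(|\omega|)}$, let $\mathcal N$ be the automaton with states $\Delta^s$ and initial state $z_0=\delta_0^s$ whose $a$-transitions are the pairs accepted by $\mathcal T_a$. Then:*

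1. *If $\omega\in L$, some word has no run in $\mathcal N$.*
2. *If $\omega\notin L$, every word has a run that visits only live states.*
3. *$\mathcal N$ has no closed walk of length two.*

*For $L\in$ EXPSPACE, the same holds for all $s\ge p(|\omega|)$.*

*Proof.* Take a deterministic one-tape machine for $L$, and choose $p$ so that it uses fewer than $2^s$ cells. Write its computation as an infinite word $\theta$ over a fixed alphabet $\Sigma$. Each configuration is a block of length $2^s$ starting with $\#$, and the halting configuration repeats forever. The first $2^s+1$ letters are determined by $\omega$. For $i\ge2$, the letter $\theta_{i+2^s}$ is a fixed function of $\theta_{i-1}\theta_i\theta_{i+1}$.

The automaton $\mathcal N$ may wait, or it may perform one check. It can check the first $2^s+1$ letters. Alternatively, it can memorize three consecutive letters and check the letter $2^s$ positions after the middle one. On reading a letter that fails the check, it enters a sink in which it can read everything. Except when entering or staying in the sink, it cannot read a letter that contains the accepting state of the machine.

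If $\omega\in L$, the prefix of $\theta$ ending at the first such letter has no run. If $\omega\notin L$, every prefix of $\theta$ has the waiting run, and every other word has a run that checks its first deviation from $\theta$.

We make two additions. First, $\mathcal N$ counts the letters it has read modulo 3. Second, we add a state $\bot$ with no outgoing transitions, and let every other state just described move to $\bot$ on every letter. Now (2) and (3) hold, and (1) holds after appending one letter to the word above.

A state consists of a control value, from a set of size $O(|\omega|)$, and an $s$-bit counter. Write it as a word whose $i$-th letter holds the control value and the $i$-th bit. Keeping the counter, incrementing it modulo $2^s$ and testing it for zero are recognized by finite automata independent of $s$. This gives the $\mathcal T_a$. ∎

### 5.2 The column system

There is one *corridor* for each pair $(a,e)\in(\Sigma\cup\{\triangleright\})\times\{0,1\}$. The two corridors $(\triangleright,e)$ are the *start corridors*. For $a'\in\Sigma$, the *$a'$-successor* of $(a,e)$ is $(a',1-e)$. Thus no corridor is its own successor, and start corridors are not successors.

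Each corridor has columns $0,1,\dots,h+1$, where $h\ge s+1$. Columns $1,\dots,h$ and their cells are *inner*. The base is column $0$ of $(\triangleright,0)$.

Let $\Gamma=\Delta\times\{0,1\}$. A word in $\Gamma^s$ consists of a *state* of $\mathcal N$ and $s$ bits, and is *odd* or *even* according to the sum of these bits. The edges and their constraints are as follows; none uses $*$.

- **Corridor edges** lead from column $j$ to column $j+1$ of a corridor. The two words must have the same state and the same parity.
- **Letter edges**, labeled $a\in\Sigma$, lead from the last column of a corridor to column $0$ of its $a$-successor. If the first word is odd, then the second must be odd and the two states must form an $a$-transition of $\mathcal N$.
- **The start edge** leads from column $0$ of $(\triangleright,0)$ to column $0$ of $(\triangleright,1)$. Both states must be $z_0$, and at least one word must be odd.

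All these constraints have automata of polynomial size. For corridor edges we use the two-state automaton that compares the $\Delta$-letters and tracks the sum modulo 2 of the bits of both words. It has the following property.

> (F) Flipping the bit in row $i$ of both words changes only the $i$-th transition of its run.

The graph $G$ is itself an obstruction. Indeed, in a solution one start corridor would be odd, and hence so would all corridors $(a,e)$ with $a\in\Sigma$. The states of $(a,0)$ and $(a,1)$ would then contradict Lemma 6(3). So $E$ always has an explanation.

**Lemma 7.** *If $\omega\in L$, then $\mathrm{pw}(E)\le s$.*

*Proof.* Let $a_1\dots a_t$ have no run. From column $0$ of each start corridor, take the walk that follows corridor edges and the letter edges $a_1,\dots,a_t$. Unfold the two walks into disjoint paths, and join their first vertices by the start edge. The result is a path. In a solution, one of its halves would be odd throughout and would spell out a run on $a_1\dots a_t$. So the path is an obstruction, and Lemma 4 applies. ∎

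### 5.3 Excluding all queries of pathwidth $s$

**Lemma 8.** *If $\omega\notin L$, then $\mathrm{pw}(E)>s$.*

*Proof.* By Lemma 2(2), it suffices to show that every $P$ of pathwidth at most $s$ with $P\to G^\square$ maps to $B$. Take a path decomposition of $P$ that starts with the empty bag and adds or removes one variable at a time. The images of its bags are sets $X_0,X_1,\dots$ of at most $s+1$ cells. We call the cells of the current set *pebbled*.

We construct homomorphisms $\alpha_t$ from the substructures induced on $X_t$ to $B$, such that consecutive ones agree on common cells. Each variable of $P$ occupies an interval of bags and each atom lies in a bag, so the $\alpha_t$ combine into a homomorphism $P\to B$. We pass through the sequence twice.

**First pass: assigning modes.** At each moment, each corridor is *on*, *off* or *split*. A split corridor has a *gap*, which is an inner column with no pebbled cell. Initially $(\triangleright,0)$ is split with gap $1$, and all other corridors are off.

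Modes and gaps change only when a new cell $y$ is pebbled in an inner column of a split corridor $C$. Let $X$ be the set pebbled just before, and let $g$ be the gap of $C$. There are two cases.

- *Shift: $X\cup\{y\}$ contains at most $s$ inner cells of $C$.* Then $X$ contains at most $s-1$, so we can choose a row $i$ in which $X$ has no inner cell of $C$. Since $h\ge s+1$, some inner column $g'$ of $C$ avoids $X\cup\{y\}$. We make $g'$ the gap.

- *Flush: $X\cup\{y\}$ consists of $s+1$ inner cells of $C$.* Choose a row $i$ that contains at most one of the $s$ cells of $X$.
  - If row $i$ has no cell of $X$ in a column greater than $g$, the flush is *forward*. Then $C$ becomes on, and all its successors become split.
  - Otherwise row $i$ has no cell of $X$ in columns $0,\dots,g$, and the flush is *backward*. Then $C$ becomes off.

After either kind of flush, one start corridor other than $C$ becomes split, and all remaining corridors become off. The corridors that are now split contain no pebbled cell, and we give them gap $1$.

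**Choosing runs.** Modes change only at flushes. Hence, if a flush occurs in a corridor that is not a start corridor, the previous flush was forward and occurred in a predecessor of that corridor. The forward flushes therefore fall into maximal sequences of consecutive flushes, in corridors $C_0,C_1,\dots,C_t$, where $C_0$ is a start corridor and $C_j$ is the $a_j$-successor of $C_{j-1}$.

For each such sequence, use Lemma 6(2) to fix a run $z_0,z_1,\dots,z_t$ on $a_1\dots a_t$ through live states. This is where we use that the decomposition is a path: the whole word is known before its run is chosen.

**Second pass: assigning values.** We maintain a word for every column, subject to two invariants.

1. All columns of a corridor have the same state, which is $z_0$ for start corridors. If a corridor is on with state $z$, its $a$-successor has a state reachable from $z$ by an $a$-transition.
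2. The columns of a corridor that is on are odd, and those of a corridor that is off are even. In a split corridor with gap $g$, columns $0,\dots,g$ are odd and the others are even.

These invariants make all letter edges satisfied, because only a corridor that is on ends in an odd column, and its successors are split. The start edge is satisfied because some start corridor is always split. So the only unsatisfied edges are those leaving gaps.

We also maintain an accepting run for every satisfied edge. Since gaps are not pebbled, the induced values restrict to a homomorphism $\alpha_t$ on $X_t$. The invariants are easy to establish initially. It remains to restore them after each change without altering a value on $X$.

*Shift.* If $g'\ne g$, flip the bit in row $i$ of the columns $j$ of $C$ with $\min(g,g')<j\le\max(g,g')$. This restores invariant 2. Choose a run for the edge leaving $g$, and discard the run for the edge leaving $g'$. By (F), the only other values that change belong to inner cells of $C$ in row $i$. No affected cell is in $X$.

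*Flush.* Flip the bit in row $i$ of columns $g+1,\dots,h+1$ of $C$ if the flush is forward, and of columns $0,\dots,g$ if it is backward. All of $C$ now has the required parity. Choose a run for the edge leaving $g$. By (F) and the choice of $i$, the values on $X$ are unchanged.

The value of an inner cell of $C$ depends only on words and runs within $C$, and $X$ consists of such cells. We may therefore choose afresh all words outside $C$, and all runs for edges that do not leave an inner column of $C$.

If the flush is forward, then $C$ is some $C_j$ of its sequence, and by induction its state is $z_j$. If $j<t$, give $C_{j+1}$ the state $z_{j+1}$. Give every other successor of $C$ any state allowed by invariant 1; one exists because $z_j$ is live. For either kind of flush, give all remaining corridors other than $C$ the state $z_0$. Finally, choose the bits outside $C$ according to invariant 2, and choose the missing runs. ∎

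*Proof of Theorem 5.* Membership is Proposition 1. For hardness, fix a 2EXPSPACE-complete language $L$. Let $\nu=p(|\omega|)\ge1$ and $k=s=3\cdot2^\nu-4\ge2^\nu$. Lemma 3 presents the rows.

To present $G$, use one coordinate for the name of the corridor. For the position within the corridor, use the coordinates of Lemma 3 with parameter $\nu+1$. This gives $2s+4$ columns per corridor. Corridor edges leave the name unchanged, and carry three labels that share one automaton. Letter edges and the start edge act on names as prescribed. In each position factor they consist of a single pair, namely (last, first) for letter edges and (first, first) for the start edge.

Thus $E$ is computable in polynomial time, over a schema depending only on $L$. By Lemmas 7 and 8, $\mathrm{pw}(E)\le k$ if and only if $\omega\in L$.

For $k$ in unary, let $L$ be EXPSPACE-complete, $k=s=p(|\omega|)$ and $h=s+1$. Then $G^\square$ has polynomial size and presents itself with $m=1$. ∎

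## 6 Explanations of small treewidth and treedepth

For these two measures, hardness survives an exponential gap.

**Theorem 9.** *Fix $0<\varepsilon<1/2$. For simple instances $E$ of size $n$:*

1. *It is 2EXPTIME-hard to distinguish $\mathrm{tw}(E)\le2^{n^\varepsilon}$ from $\mathrm{tw}(E)>2^{n^{1-\varepsilon}}$.*
2. *It is EXPSPACE-hard to distinguish $\mathrm{td}(E)\le2^{n^\varepsilon}$ from $\mathrm{tw}(E)>2^{n^{1-\varepsilon}}$.*

Together with Proposition 1 and Lemma 2(3), this gives:

**Corollary 10.** *The problems* tw-QBE *and* tw-DEFINABILITY *are 2EXPTIME-complete. The problems* td-QBE *and* td-DEFINABILITY *are EXPSPACE-complete.*

A bag can now hold many columns, so corridors no longer help. Instead, each configuration of a machine points to the location where its successor is stored. A bag that is small compared with the number of locations always leaves a fresh location available. This is a pigeonhole-style adversary argument. Related uses of pointers for width lower bounds appear in [3, 13].

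### 6.1 The column system

Fix an alternating machine with one tape, delimited by end markers that the head never crosses. Configurations are words of length $s-1$, and $c_0$ is the initial one. Every non-accepting configuration $c$ is existential or universal, and has successors $\sigma_0(c)$ and $\sigma_1(c)$, possibly equal. Let $\mathrm{Acc}_t$ be the set of configurations with an accepting computation tree of depth at most $t$.

A *location* is a word $j\in\{0,1\}^\ell$, where $\ell\ge2$. The columns are the pairs $(j,z)$, where $z$ is a binary word of length at most $\ell+1$. When $z$ is empty we call the column the *hub* of $j$. The base is the hub of $0^\ell$.

The intended words are an *idle* word $\circ^s$ and the words $dc$, where $d$ is a *direction bit* and $c$ is a configuration. We say that $dc$ *requires* branch $e\in\{0,1\}$ if $c$ is existential or $e=d$. The following table gives the edges, and the pattern accepted together with $dc$.

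| Label | Edge | Pattern accepted with $dc$ |
|---|---|---|
| $\mathit{branch}_e$ | hub of $j\to(j,e)$ | none if $c$ is accepting; otherwise $*\sigma_e(c)$ if $e$ is required, and $*^s$ if not |
| $\mathit{step}_e$ | $(j,z)\to(j,ze)$, for $z$ of length $1$ to $\ell$ | $*c$ if $d=e$, and $*^s$ otherwise |
| $\mathit{exit}$ | $(j,ej')\to$ hub of $j'$ | $*c$ |
| $\mathit{start}$ | loop on the base | $*^s$ if $c=c_0$, and none otherwise |

Every automaton except that for $\mathit{start}$ also accepts $(\circ^s,*^s)$. No other pairs are accepted. The automaton for $\mathit{start}$ has size linear in the machine's input, and the others have constant size.

**Lemma 11.** *The graph $G$ has a presentation with $\ell+1$ coordinates and $O(\ell)$ atoms.*

*Proof.* The first coordinate uses a factor with elements $\mathit{hub}$ and $(e,t)$, for $e\in\{0,1\}$ and $0\le t\le\ell$. Here $\mathit{branch}_e$ sends $\mathit{hub}$ to $(e,0)$, both step labels increment $t$, $\mathit{exit}$ sends $(e,\ell)$ to $\mathit{hub}$, and $\mathit{start}$ is a loop on $\mathit{hub}$.

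The other $\ell$ coordinates share a single factor, with elements $(\xi,\eta,\varphi)\in\{0,1\}^2\times\mathbb Z_\ell$. In this factor:

- $\mathit{branch}_e$ is the identity, and $\mathit{start}$ is a loop on each element with $\xi=0$;
- $\mathit{step}_e$ sends $(\xi,\eta,\varphi)$ to $(\xi,\eta,\varphi-1)$ if $\varphi\ne0$, and sends $(\xi,0,0)$ to $(\xi,e,-1)$;
- $\mathit{exit}$ sends $(\xi,\eta,\varphi)$ to $(\eta,0,\varphi)$.

Represent the column $(j,ez)$, where $z$ has length $t$, by $(e,t)$ followed by the triples $(j_i,z_i,i-1-t)$ for $i=1,\dots,\ell$, taking $z_i=0$ for $i>t$. Represent the hub of $j$ by $\mathit{hub}$ followed by the triples $(j_i,0,i-1)$.

A step from length $t$ writes exactly the bit $z_{t+1}$, since only that coordinate has $\varphi=0$. The representing tuples are closed under successors and predecessors, and the edges among them are those of $G$. ∎

### 6.2 The gap

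**Lemma 12.** *If $c_0\in\mathrm{Acc}_t$, then $\mathrm{tw}(E)\le s$ and $\mathrm{td}(E)\le s\big((t+1)(\ell+2)+1\big)$.*

*Proof.* Unfold $G$, without its loop, from the base into a tree of depth $(t+1)(\ell+2)$. Put the loop back on the root. Suppose this tree has a solution. Then the root holds $c_0$.

Suppose a hub at depth $i(\ell+2)$, with $i\le t$, holds a configuration $c\in\mathrm{Acc}_{t-i}$. Its branch edges show that $c$ is not accepting. So $i<t$, and some required branch receives a successor of $c$ in $\mathrm{Acc}_{t-i-1}$. Following the direction bits for $\ell$ steps and then the exit edge, we reach a hub at depth $(i+1)(\ell+2)$ that holds this successor.

By induction we arrive at $i=t$, a contradiction. So the tree is an obstruction, and Lemma 4 applies. ∎

**Lemma 13.** *Suppose $P\to G^\square$, and $P$ has a rooted tree decomposition with bags of size at most $2^\ell/3$ in which at most $t$ variables occur along each root-to-leaf path. If $c_0\notin\mathrm{Acc}_t$, then $P\to B$.*

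*Proof.* A *record* for a location $j$ is of one of two kinds.

- The *idle* record gives all columns of $j$ the idle word.
- An *active* record gives the hub a word $dc$, with $c$ not accepting, and chooses a location $j_e$ for each required branch $e$. The columns from $(j,e)$ to $(j,ej_e)$ hold $\sigma_e(c)$, with direction bits leading along this path. All other columns of $j$ are idle. We say that the record *demands* $\sigma_e(c)$ at $j_e$.

For each record, fix runs for the edges leaving the columns of $j$. The word at the source of an edge determines its pattern, so the induced values depend only on the record. Every exit edge has the pattern $*^s$ unless it carries a demand.

A *plan* assigns records to a set $Y$ of locations. Its demands are those of its records, together with a permanent demand for $c_0$ at $0^\ell$. The plan is *$\tau$-good* if:

- no location receives more than one demand;
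- every location in $Y$ that receives a demand holds the demanded configuration at its hub;
- no demanded configuration is in $\mathrm{Acc}_\tau$.

A $\tau$-good plan induces a homomorphism from the cells of its locations to $B$. The empty plan is $t$-good. Deleting records, or decreasing $\tau$, preserves goodness.

We claim that, if $\tau\ge1$ and $|Y|+1\le2^\ell/3$, a $\tau$-good plan extends to a $(\tau-1)$-good plan on $Y\cup\{j\}$, for any $j\notin Y$. If $j$ receives no demand, give it the idle record. Otherwise the demanded configuration $c$ is outside $\mathrm{Acc}_\tau$. So $c$ is not accepting, and we can choose $d$ such that all required successors are outside $\mathrm{Acc}_{\tau-1}$. At most $3|Y|+1$ locations lie in $Y$ or receive a demand, and $j$ is among them. At least two other locations remain, and we send the new demands to distinct ones.

Now process the decomposition from the root down. At each bag, keep the records for the locations of variables shared with the parent. Then extend the plan to the locations of the new variables, one at a time. There are at most $t$ extensions along each root-to-leaf path, so all of them succeed. Each variable keeps its value throughout the bags that contain it, and each atom lies in a bag. Hence $P\to B$. ∎

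*Proof of Theorem 9.* Alternating exponential space equals 2EXPTIME, and alternating exponential time equals EXPSPACE [11]. Take a machine for a complete language that halts on all computation paths. On input $\omega$ it uses space at most $2^\nu$ for part 1, or time at most $2^\nu$ for part 2, where $\nu\ge|\omega|+2$ is polynomial in $|\omega|$. Modify it so that, instead of rejecting, it forever increments a cyclic binary counter that fills the tape.

Let $s=3\cdot2^\nu-4$ and $\ell=|\omega|^\kappa$, for a sufficiently large constant $\kappa$. We may assume that $\omega$ is long. By Lemmas 3 and 11, $E$ is computable in polynomial time and its size satisfies $\ell\le n=O(\ell\log\ell)$.

If $\omega$ is accepted, Lemma 12 gives $\mathrm{tw}(E)\le s$. In part 2 it also gives $\mathrm{td}(E)=O(4^\nu\ell)$. Both bounds are at most $2^{n^\varepsilon}$, by the choice of $\kappa$.

If $\omega$ is not accepted, Lemma 13 applies for every $t$. By Lemma 2(2), we get $\mathrm{tw}(E)>2^\ell/3-1>2^{n^{1-\varepsilon}}$.

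An explanation exists in this case too. A solution of $G$ would yield an infinite computation path from $c_0$ whose configurations are all stored at hubs, and so take at most $2^\ell$ values. But every infinite path runs the counter, and visits at least $2^{s-3}>2^\ell$ configurations. So $G$ is an obstruction. ∎

### 6.3 The size of narrow explanations

An explanation of optimal treewidth can be obtained by unfolding a winning strategy for the spoiler, as in [4]. The game has doubly exponentially many positions, so the unfolding has at most triple exponential size. This bound is attained even if we allow much more than the optimal treewidth.

**Theorem 14.** *For all sufficiently large $\nu$ there is a simple instance of size polynomial in $\nu$ such that:*

1. *it has an explanation of treewidth less than $2^{\nu+2}$;*
2. *every explanation of treewidth less than $2^{\nu^2}$ has at least $2^{2^{2^\nu}}$ variables.*

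*Proof.* Let $s=3\cdot2^\nu-4$ and $\ell=\nu^2+4$. Use a deterministic machine that counts through all binary contents of its tape and then accepts. It takes at least $2^{s-3}\ge2^{2^{\nu+1}}$ steps. Lemma 12 gives (1).

For (2), let $P$ be the subquery given by Lemma 2(2), and let $M$ be its number of variables. Bodlaender [8] proved that a graph with $M$ vertices and treewidth at most $w$ has a tree decomposition of width at most $3w+2$ and depth $O(\log M)$. For $P$, the bags of this decomposition have size at most $3\cdot2^{\nu^2}\le2^\ell/3$. Along each root-to-leaf path there are $t=O(2^{\nu^2}\log M)$ variables.

Since $P\not\to B$, Lemma 13 gives $c_0\in\mathrm{Acc}_t$, and so $t\ge2^{2^{\nu+1}}$. Hence $\log_2M\ge2^{2^\nu}$ for large $\nu$. ∎

## 7 Future work

Our 2EXPSPACE lower bound concerns an exact threshold. For approximating the least pathwidth, Theorem 9(2) gives only EXPSPACE-hardness. We do not know whether approximation within a constant factor is already 2EXPSPACE-hard.

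It would also be interesting to determine the complexity of width minimization for the conjunctive regular path queries studied in [4]. A path atom can traverse an entire corridor without using intermediate variables, so our argument does not apply to them.
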